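\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathcal{S}^{n-1}}
\newcommand{\sign}{\operatorname{sign}}

\title{Least Squares Without Ground Truth: Learning a Signal Model of Low Intrinsic Dimension from Binary Measurements Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well a distribution on the unit sphere of $\R^n$, supported on an unknown set of intrinsic dimension $k\ge2$, can be learned when each of $N$ training signals is seen only through $m\ge2$ binary measurements with sign flips. For $\log(mN)\lesssim n\le mN$, we prove that the minimax Wasserstein risk is, up to logarithmic factors,
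$$N^{-\frac1k}+\Big(\frac{n}{mN}\Big)^{\frac1{k+1}}+\min\Big\{\frac1m,\Big(\frac{n}{mN}\Big)^{\frac1{2k+1}}\Big\},$$
and that least squares attains it. We then answer two questions left by Tachella and Jacques for $G$ fixed Gaussian operators. Their bounds on the identification error are of order $n/(mG)$ and $(k+n/G)/m$. We show that the larger one is correct, up to a logarithm, for incomplete measurements and polynomially many operators. They conjectured that the same rate holds for reconstruction. We show that their reconstruction rule can have error of order $n/(mG^{2/3})$, while a least squares decoder attains the conjectured rate up to logarithms.
\end{abstract}

\section{Introduction}
A signal of low intrinsic dimension can be recovered from a small number of one-bit measurements, provided that the decoder has a model of the signal class \cite{BB,JLBB}. Such models are usually learned from clean examples. In many sensing problems there are no clean examples, because every signal ever recorded has passed through the quantizer. The model must then be learned from the bits. This paper determines how accurately that can be done.

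\subsection{Related work}
Generative priors were brought into compressed sensing in \cite{BJPD}, and into its one-bit version in \cite{LGTS}; see \cite{MWL} for recent guarantees. Jiao, Li, Liu, Lu and Yang \cite{JLLLY}, building on \cite{PV}, showed that plain least squares over the range of a generator decodes flipped binary measurements. They treat the bits as noisy linear measurements, so that the error is governed by the entropy of the model. The signal needs only to be near the model, and they show that a finite generator approximates any set of low Minkowski dimension. In all of these works the model is given.

Generative models are trained from corrupted data in \cite{BPD,Daras}, and identifiability from linear measurements is studied in \cite{TCD}; see the survey \cite{TD}. The work closest to ours is that of Tachella and Jacques \cite{TJ}. They assume that \emph{all} noiseless sign patterns of a $k$-dimensional set under $G$ operators are observed. They bound the identification error from below by order $n/(mG)$, and from above by order $(k+n/G)/m$ up to a logarithm. These bounds differ by an arbitrarily large factor when $G\gg n/k$. They also conjecture that their reconstruction rule has an error of the order of the upper bound. Their sample complexity counts distinct patterns, and does not give a rate for randomly drawn signals.

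Learning the law of a random halfspace from one label per draw is the random coefficients binary choice problem. The rates in \cite{GK,GL} concern smooth densities, and their exponents depend on the ambient dimension. Finite mixtures are treated in \cite{CDV}. We are not aware of an earlier minimax rate in terms of the intrinsic dimension or the number of bits per signal.

\subsection{Notation and Setup}
We write $|\cdot|$ for the Euclidean norm, $\Sp$ for the unit sphere of $\R^n$ with $n\ge2$, and $d=n-1$. The letters $C,c$ denote positive universal constants that may change between lines, and $C_q$ depends only on $q$. Logarithms are natural, $\sign(0)=1$, and $W_1$ is the Wasserstein distance. A standard Gaussian hyperplane separates $x,x'\in\Sp$ with probability
\begin{equation}\label{angle}
\theta(x,x')=\tfrac1\pi\arccos\langle x,x'\rangle\in\big[\tfrac1\pi|x-x'|,\ \tfrac12|x-x'|\big].
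\end{equation}
We use two standard facts \cite{V}. The sphere has a $\delta$-net of size at most $(3/\delta)^n$ for $\delta\le1$. If $d\ge16m$, then with probability at least $1-2e^{-cd}$,
\begin{equation}\label{sv}
\text{an $m\times d$ standard Gaussian matrix has singular values in }[\sqrt d/2,2\sqrt d].
\end{equation}

Let $\mathcal N(X,r)$ be the least number of closed balls of radius $r$, centered on $\Sp$, that cover $X$. For $k,B\ge1$ put
$$\mathcal X_{k,B}=\{X\subset\Sp\text{ closed}:\ \mathcal N(X,r)\le(B/r)^k\text{ for all }0<r\le1\}.$$
Every closed set of upper Minkowski dimension below $k$ belongs to $\mathcal X_{k,B}$ for some $B$. So does the range of an $L$-Lipschitz generator from the unit ball of $\R^k$ to $\Sp$, with $B=1+2L$. Let $\mathcal P_{k,B}$ be the class of probability measures whose support is in $\mathcal X_{k,B}$.

\medskip\noindent\textbf{Random training signals.} Let $x_1,\dots,x_N$ be drawn independently from $\mu^*\in\mathcal P_{k,B}$, whose support is unknown. We observe $A_i$ and
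\begin{equation}\label{model}
y_i=\eta_i\odot\sign(A_ix_i),\qquad i=1,\dots,N.
\end{equation}
Here $A_i\in\R^{m\times n}$ is standard Gaussian, $\odot$ is the entrywise product, and each entry of $\eta_i\in\{\pm1\}^m$ equals $1$ with probability $q\in(\frac12,1]$. The signals, matrices and individual flips are independent. Set
$$\kappa=2q-1,\qquad \rho=\frac n{mN},\qquad\Lambda=\log(2mN).$$
We assume $\rho\le1$, and write $\mu_N$ for the empirical measure of the $x_i$.

\medskip\noindent\textbf{Fixed operators.} In the model of \cite{TJ}, a set $X$ is fixed and independent standard Gaussian matrices $A_1,\dots,A_G\in\R^{m\times n}$ are drawn. We observe these matrices and the sets $\sign(A_gX)$. The inferred set and the identification error are
$$\widehat X=\{v\in\Sp:\sign(A_gv)\in\sign(A_gX)\text{ for all }g\},\qquad e(X)=\sup_{v\in\widehat X}\operatorname{dist}(v,X).$$

\begin{proposition}[{\cite[Theorem 7]{TJ}}]\label{tj}
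If $X\in\mathcal X_{k,1}$, then $e(X)\le C(k+n/G)\log(2nm)/m$ with probability at least $0.99$.
\end{proposition}

\subsection{Contributions}
Like \cite{JLLLY}, we minimize a squared loss over a class of small entropy, here with the model itself as the unknown.
\begin{itemize}
\item[(1)] We determine the minimax rate in model \eqref{model}, jointly in $N,m,n,k$, up to logarithms (Theorem \ref{minimax}). One least squares decoder treats the whole training set as a single signal of low entropy. A second treats pairs of bits as noisy linear measurements of $\mu^*$. The main new tool is an inverse inequality with no dependence on $n$ (Lemma \ref{inverse}).
\item[(2)] We prove that the term $k/m$ in Proposition \ref{tj} is necessary for any polynomial number of incomplete operators (Theorem \ref{ident}).
\item[(3)] We disprove the conjecture of \cite{TJ} for their reconstruction rule, and prove it, up to logarithms, for a least squares decoder (Theorems \ref{counter} and \ref{repair}).
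\end{itemize}
Section 2 treats random training signals, Section 3 treats fixed operators, and Section 4 concludes.

\section{Analysis of the Least Squares Decoders}
Throughout this section $k\ge2$. We begin with a decoder for large $m$. Let $\delta=\min\{1,B\rho^{1/(k+1)}\}$ and $K=\lfloor(B/\delta)^k\rfloor$, and fix a $\delta$-net of $\Sp$ of size at most $(3/\delta)^n$. Let $\mathcal Z$ consist of the $N$-tuples of net points with at most $K$ distinct entries. Define
\begin{equation}\label{ls1}
\hat z\in\arg\min_{z\in\mathcal Z}\sum_{i=1}^N|y_i-\sign(A_iz_i)|^2,
\end{equation}
and let $\hat\mu_1$ be the empirical measure of $\hat z_1,\dots,\hat z_N$.

\begin{theorem}\label{th1}
For every $\mu^*\in\mathcal P_{k,B}$,
$$\E W_1(\hat\mu_1,\mu^*)\le C_qB\Lambda\Big(N^{-\frac1k}+\rho^{\frac1{k+1}}+\frac1m\Big).$$
\end{theorem}

The proof uses two known results. The first is the usual oracle inequality under a Bernstein condition.

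\begin{lemma}\label{oracle}
Let $\mathcal F$ be finite, and let $Z_1,\dots,Z_M$ be independent random functions on $\mathcal F$ with $|Z_t|\le b$. Put $D(f)=\frac1M\sum_t\E Z_t(f)$, and suppose that $\frac1M\sum_t\E Z_t(f)^2\le bD(f)$ for all $f$. If $\hat f$ minimizes $\sum_tZ_t$, then
$$\E D(\hat f)\le2\min_{\mathcal F}D+\frac{4b\log|\mathcal F|}M.$$
\end{lemma}
\begin{proof}
Let $\lambda=1/(2b)$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, each $f$ satisfies
$$\E\exp\Big(\tfrac12\lambda MD(f)-\lambda\sum_tZ_t(f)\Big)\le1.$$
By Jensen's inequality, the maximum of the exponent over $\mathcal F$ has expectation at most $\log|\mathcal F|$. Evaluate the exponent at $\hat f$ and use $\E\sum_tZ_t(\hat f)\le M\min D$.
\end{proof}

\begin{lemma}[\cite{Dudley,BLG}]\label{dudley}
If $\mu^*$ is supported on $X\subset\Sp$ and $0<t\le1$, then
$$\E W_1(\mu_N,\mu^*)\le C\Big(t+N^{-1/2}\int_t^1\sqrt{\mathcal N(X,r/2)}\,dr\Big).$$
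\end{lemma}

\begin{proof}[Proof of Theorem \ref{th1}]
As $W_1\le2$, we may assume that $\delta<1$ and $t:=2BN^{-1/k}\le1$. Condition on the signals. For a row $a$ of $A_i$, with bit $y$ and flip $\eta$, put
$$Z(z)=(y-\sign\langle a,z_i\rangle)^2-(y-\sign\langle a,x_i\rangle)^2.$$
This equals $4\eta$ if $a$ separates $x_i$ from $z_i$, and zero otherwise. So Lemma \ref{oracle} applies with $M=mN$, $b=4/\kappa$ and $D(z)=\frac{4\kappa}N\sum_i\theta(x_i,z_i)$.

The support is covered by $K$ balls of radius $\delta$, so some $z\in\mathcal Z$ has $|z_i-x_i|\le2\delta$ for all $i$. Also $\log|\mathcal Z|\le Kn\log(3/\delta)+N\log K$. By \eqref{angle},
$$\E W_1(\hat\mu_1,\mu_N)\le\E\frac1N\sum_i|\hat z_i-x_i|\le C_q\Big(\delta+K\rho\log\frac3\delta+\frac{\log K}m\Big).$$
Here $K\rho\le\rho^{1/(k+1)}$, and both logarithms are at most $C\Lambda$.

Finally, $N^{-1/2}\sqrt{\mathcal N(X,r/2)}\le(t/r)^{k/2}\le t/r$ for $t\le r\le1$. Hence Lemma \ref{dudley} gives $\E W_1(\mu_N,\mu^*)\le C\Lambda t$.
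\end{proof}

Decoder \eqref{ls1} reconstructs the individual signals, and its bound stops improving at $1/m$. To go below this level we estimate the distribution directly. For a finite signed measure $\nu$ on $\Sp$, define
$$\phi_x(a,a')=\mathbf 1\{\langle a,x\rangle\ge0,\ \langle a',x\rangle\ge0\},\qquad F_\nu=\int\phi_x\,d\nu(x).$$
Let $\|F_\nu\|$ be the $L^2$ norm under independent standard Gaussian $a,a'$.

Split the rows of each $A_i$ into $\lfloor m/2\rfloor$ disjoint pairs. To a pair $(a_t,a_t')$ of rows of $A_i$, with bits $y_t,y_t'$, attach the response
$$Y_t=\tfrac14(1+y_t/\kappa)(1+y_t'/\kappa),\qquad\text{so that}\quad\E[Y_t\mid a_t,a_t',x_i]=\phi_{x_i}(a_t,a_t').$$
The second decoder is
\begin{equation}\label{ls2}
\hat\mu_2\in\arg\min_{\mu\in\mathcal M}\sum_t\big(Y_t-F_\mu(a_t,a_t')\big)^2.
\end{equation}

\begin{theorem}\label{th2}
Let $m\ge2$. There is a finite set $\mathcal M\subset\mathcal P_{k,B}$, depending only on $N,m,n,k,B$, such that for every $\mu^*\in\mathcal P_{k,B}$,
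$$\E W_1(\hat\mu_2,\mu^*)\le C_qB\Lambda^2\Big(\rho^{\frac1{2k+1}}+N^{-\frac1{k+1}}\Big).$$
\end{theorem}

Three lemmas prepare the proof. The first constructs $\mathcal M$ by stratified sampling, a device used for neural approximation by Makovoz \cite{Mak}.

\begin{lemma}\label{entropy}
Let $0<\delta\le1$, $K=(B/\delta)^k$ and $\ell=\log(4K/\delta)$. There is $\mathcal M\subset\mathcal P_{k,B}$ with $\log|\mathcal M|\le CKn\ell$ such that every $\mu\in\mathcal P_{k,B}$ satisfies $\min_{\mu'\in\mathcal M}\|F_\mu-F_{\mu'}\|\le8\sqrt{\delta/K}$.
\end{lemma}
\begin{proof}
Put $\epsilon=\sqrt{\delta/K}$. By \eqref{angle}, $\|\phi_x-\phi_{x'}\|^2\le2\theta(x,x')\le|x-x'|$.

Partition the support of $\mu$ into at most $K$ cells of diameter at most $2\delta$. Write the restriction of $\mu$ to a cell of mass $w$ as a sum of $\lceil Kw\rceil$ equal measures. This gives at most $2K$ pieces, with masses $w_l\le1/K$. Draw $\xi_l$ independently from each normalized piece. Then
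$$\E\Big\|F_\mu-\sum_lw_l\phi_{\xi_l}\Big\|^2\le2\delta\sum_lw_l^2\le2\epsilon^2.$$

Fix a realization that meets this bound. Round the points to an $\epsilon^2$-net of the sphere, and round the weights down to multiples of $\epsilon/(2K)$. Each rounding costs at most $\epsilon$ in norm. Thus the functions $F_\mu$ are covered by at most $[(3/\epsilon^2)^n(1+2K/\epsilon)]^{2K}$ balls of radius $4\epsilon$. For each ball that contains some $F_\mu$ with $\mu\in\mathcal P_{k,B}$, put one such $\mu$ in $\mathcal M$.
\end{proof}

Next we pass from $\|F_\nu\|$ to smoothed test functions. Write $P_\sigma h(x)=\E h(x+\sigma g)$, where $g$ is standard Gaussian in $\R^n$. The proof adapts the familiar comparison between the trace and Hilbert--Schmidt norms of a nearly low-rank operator.

\begin{lemma}\label{smooth}
Let $\mu,\mu'$ be probability measures on $\Sp$ whose supports lie within distance $r$ of a set $\mathcal C$ of at most $K$ points, and let $\nu=\mu-\mu'$. For every $\sigma>0$ and every measurable $h:\R^n\to[-1,1]$,
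$$\Big|\int P_\sigma h\,d\nu\Big|\le C\sqrt{K/\sigma}\,\|F_\nu\|+r^2/\sigma^2.$$
\end{lemma}
\begin{proof}
\emph{Step 1: comparison with a Gaussian kernel.} With $t=\langle x,x'\rangle$,
$$\langle\phi_x,\phi_{x'}\rangle=\Big(\frac{1-\theta(x,x')}2\Big)^2=\frac14\Big(\frac12+\frac{\arcsin t}\pi\Big)^2=\sum_{j\ge0}b_jt^j.$$
The coefficient of $t^{2l+1}$ in $\arcsin t$ is $\binom{2l}l4^{-l}/(2l+1)\ge c(2l+1)^{-3/2}$. The coefficient of $t^{2l+2}$ in $(\arcsin t)^2$ is at least as large. Hence $b_j\ge cj^{-3/2}$ for all $j\ge1$, and the series converges absolutely on $[-1,1]$.

Put $D_j=\iint\langle x,x'\rangle^j\,d\nu\,d\nu=|\int x^{\otimes j}d\nu|^2\ge0$, and note that $D_0=0$. Then $\|F_\nu\|^2=\sum_jb_jD_j$, and for $\lambda>0$,
$$Q(\lambda):=\iint e^{-\lambda|x-x'|^2/2}\,d\nu\,d\nu=\sum_{j\ge1}\frac{e^{-\lambda}\lambda^j}{j!}D_j.$$
Since $\Gamma(j-\frac12)/j!\le Cj^{-3/2}$, we get
$$\int_0^\infty\lambda^{-3/2}Q(\lambda)\,d\lambda\le C\|F_\nu\|^2.$$
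So some $\lambda\in[\frac1{2\sigma^2},\frac1{\sigma^2}]$ has $Q(\lambda)\le C\|F_\nu\|^2/\sigma$. Write $\lambda=1/(2s^2)$, so that $\sigma^2/2\le s^2\le\sigma^2$.

\emph{Step 2: projection.} Let $\psi_x\in L^2(\R^n)$ be the square root of the normal density with mean $x$ and covariance $s^2I$. It is a unit vector, and $\langle\psi_x,\psi_{x'}\rangle^2=e^{-\lambda|x-x'|^2/2}$. Let $T$ be multiplication by $P_{\sqrt{\sigma^2-s^2}}h$. Then $\|T\|_{\rm op}\le1$ and $P_\sigma h(x)=\langle\psi_x,T\psi_x\rangle$.

Let $\Pi$ be the orthogonal projection onto the span of $\{\psi_z:z\in\mathcal C\}$, and decompose
$$T=T_1+\Pi^\perp T\Pi^\perp,\qquad T_1=\Pi T+\Pi^\perp T\Pi.$$
The two summands of $T_1$ are contractions of rank at most $K$ with orthogonal ranges, so $\|T_1\|_{\rm HS}^2\le2K$. The operator $\int\psi_x\otimes\psi_x\,d\nu$ has squared Hilbert--Schmidt norm $Q(\lambda)$. By Cauchy--Schwarz,
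$$\Big|\int\langle\psi_x,T_1\psi_x\rangle\,d\nu\Big|\le\sqrt{2KQ(\lambda)}.$$
For $x$ in either support, $\|\Pi^\perp\psi_x\|^2\le1-e^{-\lambda r^2/2}\le r^2/(2\sigma^2)$. Thus $\Pi^\perp T\Pi^\perp$ contributes at most $r^2/\sigma^2$.
\end{proof}

Comparisons between Wasserstein distances and kernel norms appear in \cite{MD,VG}. The next one involves only the intrinsic dimension. Its proof uses least squares once more, now as a denoiser. Gaussian noise of level $\sigma$ moves a point by about $\sigma\sqrt n$, but projecting onto $K$ points reduces this to about $\sigma\sqrt{\log K}$.

\begin{lemma}\label{inverse}
Let $\delta=2^{-J}$ for an integer $J\ge0$, and let $K=(B/\delta)^k$ and $\ell=\log(4K/\delta)$. For all $\mu,\mu'\in\mathcal P_{k,B}$,
$$W_1(\mu,\mu')\le C\ell^{3/2}\big(\delta+\sqrt{K\delta}\,\|F_\mu-F_{\mu'}\|\big).$$
\end{lemma}
\begin{proof}
Let $\nu=\mu-\mu'$, and let $X$ be the union of the two supports. By Kantorovich duality it suffices to bound $\int f\,d\nu$ for a $1$-Lipschitz function $f$ on $\Sp$ with $|f|\le2$.

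\emph{Step 1: denoising.} Choose $\mathcal C\subset\Sp$ with at most $2K$ points such that $X$ lies within distance $\delta$ of $\mathcal C$. For $y\in\R^n$ let $p(y)$ minimize $|y-z|^2$ over $z\in\mathcal C$, with ties broken in a fixed order. Put $H=f\circ p$.

Fix $x\in X$ and $z\in\mathcal C$ with $|x-z|\le\delta$. Define the seminorm
$$[w]=\max_{z'\in\mathcal C\setminus\{z\}}\frac{|\langle w,z'-z\rangle|}{|z'-z|}\le|w|,$$
with $[w]=0$ if $\mathcal C=\{z\}$. Expanding $|y-p(y)|^2\le|y-z|^2$ gives $|p(y)-z|\le2[y-z]$. Therefore
\begin{equation}\label{denoise}
|H(x+w)-f(x)|\le3\delta+2[w]\qquad\text{for all }w\in\R^n.
\end{equation}
For standard Gaussian $g$ we have $\PP([g]>t)\le4Ke^{-t^2/2}$. Integrating this tail yields
\begin{equation}\label{tail}
\E\big([g]-\sqrt{2\ell}\big)_+\le\delta,\qquad\E[g]\le C\sqrt\ell.
\end{equation}

\emph{Step 2: decomposition over scales.} Put $\sigma_j=2^{-j}$, $h_0=H$, and $h_j=H-P_{\sqrt3\sigma_j}H$ for $1\le j\le J$. Then $P_{\sigma_j}h_j=P_{\sigma_j}H-P_{\sigma_{j-1}}H$ for $j\ge1$, so
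$$\sum_{j=0}^JP_{\sigma_j}h_j=P_\delta H.$$
By \eqref{denoise} and \eqref{tail}, $|P_\delta H(x)-f(x)|\le C\sqrt\ell\,\delta$. The same two bounds, together with $|h_0|\le2$, give a universal $C_1$ such that
$$|h_j(x+\sigma_jg)|\le C_1\sqrt\ell\,\sigma_j+4\sigma_j\big([g]-\sqrt{2\ell}\big)_+,\qquad0\le j\le J.$$

Let $\bar h_j$ be $h_j$ clipped to the interval $[-C_1\sqrt\ell\,\sigma_j,C_1\sqrt\ell\,\sigma_j]$. This function does not depend on $x$. By \eqref{tail}, clipping changes $P_{\sigma_j}h_j(x)$ by at most $4\sigma_j\delta$. Hence
\begin{equation}\label{decomp}
\sup_{x\in X}\Big|f(x)-\sum_{j=0}^JP_{\sigma_j}\bar h_j(x)\Big|\le C\sqrt\ell\,\delta.
\end{equation}

\emph{Step 3: summation.} At scale $j$, cover $X$ with balls of radius $r_j=\sqrt{\sigma_j\delta}$. Since $k\ge2$, the number of balls needed is at most
$$2(B/r_j)^k=2K(\delta/\sigma_j)^{k/2}\le2K\delta/\sigma_j.$$
Lemma \ref{smooth} now gives
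$$\Big|\int P_{\sigma_j}\bar h_j\,d\nu\Big|\le C\sqrt\ell\,\big(\sqrt{K\delta}\,\|F_\nu\|+\delta\big).$$
Sum over the $J+1\le C\ell$ scales and use \eqref{decomp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Let $\delta_0=B\max\{\rho^{1/(2k+1)},N^{-1/(k+1)}\}$. We may assume $\delta_0\le1$. Choose $\delta=2^{-J}\in[\delta_0,2\delta_0)$ with $J\ge0$, and take $K,\ell,\mathcal M$ from Lemma \ref{entropy}. Since $K=(\delta/B)^{-k}$ and $B\ge1$,
\begin{equation}\label{choice}
K\rho\le\delta/K,\qquad1/N\le\delta/K,\qquad\ell\le\log(4N)\le\Lambda.
\end{equation}

Condition on the signals, and let $Z_t(\mu)=(Y_t-F_\mu)^2-(Y_t-F_{\mu_N})^2$, evaluated at $(a_t,a_t')$. As $|Y_t|\le\kappa^{-2}$, we have $|Z_t(\mu)|\le4\kappa^{-2}|F_\mu-F_{\mu_N}|$. Every signal contributes the same number of pairs, so the regression functions $\phi_{x_i}$ average to $F_{\mu_N}$. Therefore $D(\mu)=\|F_\mu-F_{\mu_N}\|^2$.

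Lemma \ref{oracle} applies with $b=16\kappa^{-4}$ and $M\ge mN/3$. Moreover $\E\|F_{\mu_N}-F_{\mu^*}\|^2\le1/N$. The triangle inequality, Lemma \ref{entropy} and \eqref{choice} give
$$\E\|F_{\hat\mu_2}-F_{\mu^*}\|^2\le C_q\Big(\frac\delta K+\frac1N+K\rho\ell\Big)\le C_q\frac{\ell\delta}K.$$
By Lemma \ref{inverse} and Jensen's inequality, $\E W_1(\hat\mu_2,\mu^*)\le C_q\ell^2\delta$.
\end{proof}

We now show that the better of the two decoders is optimal. Define
$$r_*=N^{-\frac1k}+\rho^{\frac1{k+1}}+\min\Big\{\frac1m,\rho^{\frac1{2k+1}}\Big\}.$$

\begin{theorem}\label{minimax}
Let $k\ge2$, $B\ge1$, $m\ge2$, $q\in(\frac12,1]$ and $C\Lambda\le n\le mN$, with $C$ sufficiently large. Then
$$\frac{c\,r_*}{\sqrt\Lambda}\le\inf_{\hat\mu}\sup_{\mu^*\in\mathcal P_{k,B}}\E W_1(\hat\mu,\mu^*)\le C_qB\Lambda^2r_*,$$
where the infimum is over all estimators in model \eqref{model}.
\end{theorem}

One prior gives all three terms of the lower bound. Let $0<\delta\le1$, and let $K\le\delta^{-k}$ be a positive integer. Let $U=(u_1,\dots,u_K)$ have independent uniform entries in $\{\pm d^{-1/2}\}^d$. Let $\mu_U$ be the empirical measure of the points
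$$x(u_l)=\frac{(1,\delta u_l)}{\sqrt{1+\delta^2}},\qquad l=1,\dots,K.$$
For $r\ge\delta$, one ball of radius $r$ about $e_1=(1,0,\dots,0)$ covers these points. For $r<\delta$, $K\le r^{-k}$ balls do. So $\mu_U\in\mathcal P_{k,1}\subset\mathcal P_{k,B}$.

Let $I$ be the mutual information between $U$ and one observation $(A,\sign(Ax))$, where $x\sim\mu_U$.

\begin{lemma}\label{info}
We have $I\le d\log2$. Moreover, for every $T\ge0$,
$$I\le\frac{e^{mT\delta}-1}K+Cm\delta e^{-T^2/4}.$$
\end{lemma}
\begin{proof}
The first bound holds because $x$ takes $2^d$ values.

For the second, write a row as $(\alpha,a')\in\R\times\R^d$ and put $s=|a'|/\sqrt d$, so that $\E s\le1$. Call the row \emph{active} if $|\alpha|<T\delta s$. This has probability at most $T\delta$. Condition on $A$, which is independent of $U$. By the chain rule, the information is at most the information in the active bits plus the sum of the entropies of the other bits.

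Suppose there are $S$ active rows, and let $R$ be the law of their bits, averaged over $U$. Given $U$, the law of these bits is the empirical law $R_U$ of $K$ independent draws from $R$. Hence their information is
$$\E\,\mathrm{KL}(R_U\|R)\le\E\chi^2(R_U\|R)=\frac1K\sum_{y:R(y)>0}(1-R(y))\le\frac{2^S-1}K.$$
Averaging over $A$, we have $\E2^S\le(1+T\delta)^m\le e^{mT\delta}$.

Marginally, $x=x(u)$ with $u$ uniform. By Hoeffding's inequality, a bit differs from $\sign\alpha$ with probability $p\le e^{-\alpha^2/(2\delta^2s^2)}$. Its entropy is at most $2\sqrt p$. So the expected contribution of one row, when inactive, is at most
$$\E\int_{|\alpha|\ge T\delta s}\frac{2e^{-\alpha^2/(4\delta^2s^2)}}{\sqrt{2\pi}}\,d\alpha\le C\delta e^{-T^2/4}.$$
Summing over the $m$ rows completes the proof.
\end{proof}

\begin{lemma}\label{fano}
If $d\ge100\log(4K)$ and $NI\le dK/128$, then every estimator satisfies $\E W_1(\hat\mu,\mu_U)\ge\delta/12$.
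\end{lemma}
\begin{proof}
Fix a measure $\mu$. We first bound the prior probability that $W_1(\mu,\mu_U)\le\delta/6$. If this event is nonempty, fix $U'$ in it. Any $U$ in the event has $W_1(\mu_U,\mu_{U'})\le\delta/3$, and thus
$$\frac1K\sum_l\min_{l'}|u_l-u'_{l'}|\le\frac{\sqrt2}3<\frac12.$$
So at least half of the $u_l$ satisfy $\max_{l'}\langle u_l,u'_{l'}\rangle\ge\frac12$. These events are independent, and each has probability at most $Ke^{-d/8}$ by Hoeffding's inequality. The prior probability is therefore at most $2^K(Ke^{-d/8})^{K/2}\le e^{-dK/32}$.

The observations are independent given $U$, and flips cannot increase information. Hence the data carry information at most $NI$ about $U$. Fano's inequality in its small-ball form \cite{DW} gives
$$\PP\big(W_1(\hat\mu,\mu_U)\le\delta/6\big)\le\frac{NI+\log2}{dK/32}\le\frac12,$$
which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{minimax}]
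If $1/m\le\rho^{1/(2k+1)}$, the upper bound follows from Theorem \ref{th1}. Otherwise $N=n/(m\rho)\ge\rho^{-2k/(2k+1)}$. Then $N^{-1/(k+1)}\le\rho^{1/(2k+1)}$, and Theorem \ref{th2} gives the upper bound.

For the lower bound we apply Lemma \ref{fano} three times, bounding $I$ by Lemma \ref{info}. Let $c_1$ be a small universal constant.
\begin{itemize}
\item[(a)] Take $K=128N$ and $\delta=K^{-1/k}\ge N^{-1/k}/12$. Then $NI\le Nd=dK/128$.
\item[(b)] Take $\delta=(c_1\rho)^{1/(k+1)}$, $K=\lfloor\delta^{-k}\rfloor$ and $T=0$. Then
$$NI/K\le CmN\delta^{k+1}=Cc_1n\le d/128.$$
\item[(c)] Take $\delta_1=(c_1\rho)^{1/(2k+1)}$, $K=\lfloor\delta_1^{-k}\rfloor$, $T=2\sqrt{\log(2K)}\ge1$ and $\delta=\min\{\delta_1,1/m\}/T$. Then $K\le\delta^{-k}$ and $mT\delta\le1$. Hence $I\le Cm\delta_1/K$, and
$$NI/K\le CmN\delta_1^{2k+1}=Cc_1n\le d/128.$$
\end{itemize}
In each case $\log(4K)\le C\Lambda$, so the condition on $d$ holds. In case (c) we also have $T\le C\sqrt\Lambda$. The largest of the three values of $\delta$ is at least $cr_*/\sqrt\Lambda$.
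\end{proof}

Fix $k$ and $B$, and ignore logarithms. Theorem \ref{minimax} says that the number of training signals needed for accuracy $\epsilon$ is
$$N\asymp\epsilon^{-k}\Big(1+\frac n{m\epsilon}\Big)\ \text{ if }m\gg\frac1\epsilon,\qquad N\asymp\epsilon^{-2k}\,\frac n{m\epsilon}\ \text{ if }m\ll\frac1\epsilon.$$
Clean data require $\epsilon^{-k}$ signals. As $N$ grows, the risk falls to $1/m$ at $N\asymp nm^k$, stays there until $N\asymp nm^{2k}$, and then falls again. In contrast with \cite{GK,GL}, the ambient dimension enters $N$ only linearly.

The condition $m\ge2$ cannot be dropped in general. When $m=1$, all the uniform measures on antipodal pairs $\{x,-x\}$ give the same law of the data.

\section{Analysis with Fixed Operators}
We turn to the model of \cite{TJ}. We first show that adding operators does very little to remove the term $k/m$ from Proposition \ref{tj}.

\begin{theorem}\label{ident}
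Let $k\ge1$, $m\ge Ck$ and $n\ge C(m+\log G)$, with $C$ sufficiently large, and put $H=k\log(m/k)$. There is a finite set $X\in\mathcal X_{k,1}$, not depending on the operators, such that with probability at least $0.99$,
$$e(X)\ge c\max\Big\{\min\Big(1,\frac n{mG}\Big),\ \frac Hm\,G^{-C/H}\Big\}.$$
\end{theorem}
\begin{proof}
It suffices to give one set for each term.

\emph{First term.} We adapt the counting argument of \cite{TJ} to a fixed singleton $X=\{x\}$. Here $\widehat X$ is the cell of $x$ among $mG$ hyperplanes. Adding hyperplanes only shrinks the cell, so we may use $M=\max\{mG,n\}$ of them. By rotation invariance we may take $x$ uniform on $\Sp$. There are at most $2(eM/d)^d$ cells, and a cap of Euclidean radius $r\le1$ has normalized measure at most $r^d/2$. Hence $\PP(e(X)\le r)\le(eMr/d)^d$. Take $r=d/(100eM)$.

\emph{Second term.} Let $\Psi(t)$ be the probability that a standard normal variable lies in $(-t,t)$. For $t\ge0$ define
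$$\omega(t)=2\cdot\mathbf 1\{t<1\}-\log\Psi\big(\max\{1,t\}/2\big).$$
This function is nonnegative, bounded and integrable. So there is $C_2\ge1$ with $\int_0^\infty(e^{\beta\omega}-1)\,dt\le e^{C_2\beta}$ for all $\beta\ge1$. Set
$$\beta=1+\frac{8\log G}H,\qquad\delta=\frac H{8m}e^{-C_2\beta},\qquad K=\lfloor(4\delta)^{-k}\rfloor.$$
From $H/m\le(m/k)^{-1/2}$ and $k\le H\le m$ we get
\begin{equation}\label{Kbounds}
H/2+\beta\le\log K\le C(m+\log G).
\end{equation}

Draw independent standard Gaussian vectors $g_1,\dots,g_K\in\R^d$, and let $X$ consist of the normalizations of $(1,\delta g_l/\sqrt d)$. Outside an event of probability $2Ke^{-cd}$, every $|g_l|/\sqrt d$ lies in $[\frac12,2]$. Then every point of $X$ is at distance between $\delta/4$ and $2\delta$ from $e_1$, and $X\in\mathcal X_{k,1}$. It remains to show that $e_1\in\widehat X$.

Fix one operator, with rows $(\alpha_j,a_j')$. Let $W$ have rows $\sign(\alpha_j)a_j'/\sqrt d$, and put $t_j=|\alpha_j|/\delta$. The $l$th point has the same pattern as $e_1$ if
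\begin{equation}\label{same}
(Wg_l)_j>-t_j\qquad\text{for all }j.
\end{equation}
By \eqref{sv}, the singular values of $W$ lie in $[\frac12,2]$ outside an event of probability $2e^{-cd}$. Let $S=\{j:t_j<1\}$, and choose $w$ with $Ww=\mathbf 1_S$ and $|w|^2\le4|S|$. Put
$$D=\{g:|(Wg)_j|<\max\{1,t_j\}\text{ for all }j\}.$$
Every vector in $w+D$ satisfies \eqref{same}.

Let $\gamma$ be the standard Gaussian measure. Since $D$ is symmetric,
$$\gamma(w+D)=e^{-|w|^2/2}\int_D\cosh\langle w,g\rangle\,d\gamma(g)\ge e^{-|w|^2/2}\gamma(D).$$
By \v Sid\'ak's inequality \cite{Sidak}, $\gamma(D)$ is at least the product of the measures of the $m$ slabs defining $D$. The rows of $W$ have norm at most $2$. So, given the operator, \eqref{same} has probability at least $\exp(-\sum_j\omega(t_j))$.

The $t_j$ are independent, with densities bounded by $\delta$. Markov's inequality gives
$$\PP\Big(\sum_j\omega(t_j)>\frac H4\Big)\le\exp\Big(m\delta e^{C_2\beta}-\frac{\beta H}4\Big)\le e^{-\beta H/8}=\frac{e^{-H/8}}G.$$
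Outside these exceptional events, all $K$ points fail \eqref{same} with probability at most
$$\exp(-Ke^{-H/4})\le\exp(-e^{H/4+\beta})\le e^{-\beta H/4}\le\frac{e^{-H/4}}G.$$

Summing over the $G$ operators, the total failure probability is at most $2(K+G)e^{-cd}+2e^{-H/8}$. By \eqref{Kbounds} and the hypotheses, this is at most $0.01$. By Fubini's theorem, some fixed $X\in\mathcal X_{k,1}$ has $e(X)\ge\delta/4$ with probability at least $0.99$.
\end{proof}

If $G\le(m/k)^{bk}$ for a fixed $b$, then $G^{-C/H}\ge e^{-Cb}$. In this range, Theorem \ref{ident} and Proposition \ref{tj} show that the worst-case identification error is $\min\{1,(k+n/G)/m\}$ up to one logarithm.

We now consider reconstruction. Given $y=\sign(A_gx)$, the rule of \cite[Section 3.3]{TJ} returns the center of the consistent set
$$V_g(y)=\{v\in\widehat X:\sign(A_gv)=y\}.$$
They measure its error by the radius of this set, and accordingly we take the center to be that of the smallest enclosing ball. They conjecture that this error obeys the bound of Proposition \ref{tj}. The conjecture fails already for a set of two points.

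\begin{theorem}\label{counter}
Let $n\ge Cm$ and $r=c\min\{1,n/(mG^{2/3})\}$, with $C$ sufficiently large and $c\le\frac12$ sufficiently small. Let $X=\{x,x'\}$ with $|x-x'|=r$, so that $X\in\mathcal X_{1,1}$. With probability at least $0.9$, the set $V_1(\sign(A_1x))$ contains both $x$ and a point within $r/8$ of $x'$.
\end{theorem}

We use the following case of Gordon's min--max theorem.

\begin{lemma}[\cite{Gordon,TOH}]\label{gordon}
Let $W\in\R^{M\times p}$, $g\in\R^M$ and $g'\in\R^p$ be independent and standard Gaussian. Let $L\subset\R^M$ be a compact set of unit vectors. For all $b\in\R^M$, $\epsilon>0$ and $s\in\R$,
$$\PP\Big(\min_{\lambda\in L}\big\{\epsilon|W^T\lambda|+\langle\lambda,b\rangle\big\}<s\Big)\le2\,\PP\Big(\epsilon|g'|+\min_{\lambda\in L}\langle\lambda,b+\epsilon g\rangle\le s\Big).$$
\end{lemma}

\begin{proof}[Proof of Theorem \ref{counter}]
Rotate so that $x'=e_1$. Let $\epsilon=c_1\min\{r,n/(mG)\}$, where $c_1\le1/16$ is a small universal constant.

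\emph{Step 1: the first operator.} For each row $a_j$ of $A_1$, put $z_j=\langle a_j,x-x'\rangle$ if $a_j$ separates $x$ from $x'$, and $z_j=0$ otherwise. Then $\sign(A_1x'+z)=\sign(A_1x)$.

Separation requires $|\langle a_j,x+x'\rangle|\le|\langle a_j,x-x'\rangle|$. These two normal variables are independent, with standard deviations $|x+x'|\ge1$ and $r$. Hence $\E|z|^2\le Cmr^3$.

Let $A'$ consist of the last $d$ columns of $A_1$, and let $w$ be the least-norm solution of $A'w=z$. By \eqref{sv} and Markov's inequality, with probability at least $0.98$,
$$|w|^2\le Cmr^3/n\le\epsilon^2.$$
The last step holds when $c$ is small enough, because $mr^3/n\le c^3(n/(mG))^2$ and $mr^3/n\le cr^2$. Condition on such an $A_1$. For every $h\in\ker A'$, the vector $(1,w+h)$ has the same pattern as $x$ under $A_1$.

\emph{Step 2: the other operators.} We find $h\in\ker A'$ with $|h|\le\epsilon$ such that $(1,w+h)$ has the same signs as $x'$ on the other $M=m(G-1)$ rows. If $G=1$, take $h=0$.

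Otherwise, multiply each row by the sign of its first entry, and identify $\ker A'$ with $\R^p$, where $p=d-m\ge n/2$. It suffices that $b+Wh>0$ entrywise, where $b=t+\xi$. Here the $t_i$ are absolute values of standard normals, the $\xi_i$ are centered normals with variance $|w|^2$, and $W$ is standard Gaussian. All of them are independent, because $w\perp\ker A'$.

Let $L$ be the set of nonnegative unit vectors in $\R^M$. By the minimax theorem on the simplex and homogeneity, a suitable $h$ exists if
$$\min_{\lambda\in L}\{\epsilon|W^T\lambda|+\langle\lambda,b\rangle\}>0.$$
Apply Lemma \ref{gordon} conditionally on $b$, with $s=\epsilon$. The condition fails with probability at most
$$2\,\PP\big(\epsilon|g'|-|(b+\epsilon g)_-|\le\epsilon\big),$$
where $(\cdot)_-$ is the entrywise negative part. Each $t_i$ is nonnegative with density at most one, so
$$\E|(b+\epsilon g)_-|^2\le CM\epsilon^3\le Cc_1n\epsilon^2.$$
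Also $|g'|\ge\sqrt n/4$ with probability at least $1-2e^{-cn}$. For $c_1$ small and $n$ large, Markov's inequality makes the failure probability at most $0.05$.

Let $v$ be the normalization of $(1,w+h)$. It has the pattern of $x$ under $A_1$ and the pattern of $x'$ under every other operator. So $v\in V_1(\sign(A_1x))$, and $|v-x'|\le2\epsilon\le r/8$.
\end{proof}

Take $k=1$, $G=n$ and $m=\lceil n^{1/3}\rceil$. The conjectured error is $O(n^{-1/3}\log n)$, but $r$ is bounded below by a constant. The actual reconstruction is also wrong by a constant. For large $n$, Proposition \ref{tj} places $\widehat X$ within $r/8$ of $X$ with probability at least $0.99$. The smallest ball enclosing the consistent set then has radius at most $5r/8$. It contains $v$, and $|v-x|\ge7r/8$, so its center is at least $r/4$ from $x$.

The cause is that a small modeling error, aligned with the operator, is amplified by it. The worst-case representation error term in \cite{JLLLY} allows for the same effect. We avoid it by decoding over a finite model that is independent of the operator in use. For $G\ge2$ and a large universal constant $C_0$, put
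$$\delta=C_0\,\frac{(k+n/G)\log(2nm)+\log G}m.$$
Split the operators into two groups of sizes $\lfloor G/2\rfloor$ and $\lceil G/2\rceil$. For each $g$, form the inferred set of the group that does not contain $g$. Let $\mathcal C_g$ be a maximal subset of it with pairwise distances above $4\delta$, chosen using only that group. Define
\begin{equation}\label{ls3}
\hat x_g(y)\in\arg\min_{z\in\mathcal C_g}|y-\sign(A_gz)|^2.
\end{equation}

\begin{theorem}\label{repair}
Let $X\in\mathcal X_{k,1}$ and $G\ge2$. With probability at least $0.9$,
$$|\hat x_g(\sign(A_gx))-x|\le C\delta\qquad\text{for all }x\in X\text{ and all }g.$$
\end{theorem}
\begin{proof}
We may assume $\delta\le1$. By Proposition \ref{tj}, both inferred sets lie within $\delta$ of $X$ with probability at least $0.98$. Each point of $\mathcal C_g$ is then within $2\delta$ of a center of a minimal $\delta$-cover of $X$, and no two points share a center. So $|\mathcal C_g|\le\delta^{-k}$. The inferred sets contain $X$, so by maximality every $x\in X$ is within $4\delta$ of $\mathcal C_g$.

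Cover $X$ by at most $(\sqrt n/\delta)^k$ balls of radius $\delta/\sqrt n$. A row $a$ can separate a center $x_0$ from a point of its ball only if $|\langle a,x_0\rangle|\le\delta|a|/\sqrt n$. This has probability at most $C\delta$.

For each $g$ and each center $x_0$, count the rows of $A_g$ with this property. For each $z\in\mathcal C_g$, also count the rows that separate $x_0$ from $z$. Since $\mathcal C_g$ is independent of $A_g$, all these counts are binomial given $\mathcal C_g$.

By the Chernoff bound, a binomial variable with mean $mp$ lies in $[mp/2-Cm\delta,\,2mp+Cm\delta]$ except with probability $2e^{-m\delta}$. There are at most $2G(\sqrt n/\delta^2)^k$ counts, and $\delta\ge1/m$. So for large $C_0$, the probability that any of them leaves its interval is at most $0.01$. Then, for all $g$, $x\in X$ and $z\in\mathcal C_g$,
$$\tfrac12\theta(x,z)-C\delta\le\frac1{4m}|\sign(A_gx)-\sign(A_gz)|^2\le2\theta(x,z)+C\delta.$$
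Compare the minimizer in \eqref{ls3} with a point of $\mathcal C_g$ within $4\delta$ of $x$, and use \eqref{angle}.
\end{proof}

When $G\ge n/k$, this is the rate $k/m$ available with a known signal set \cite{JLBB,TJ}, up to logarithms.

\section{Conclusion}
Least squares over a class of small entropy can learn a signal model from binary measurements alone. For random training signals it attains the minimax Wasserstein rate up to logarithms, and two bits per signal are enough. For polynomially many incomplete operators, the identification error has order $(k+n/G)/m$ up to a logarithm. Least squares reconstructs at that rate, whereas the center of the consistent set does not.

The decoders search exponentially large sets and use the parameters of the class, and decoder \eqref{ls2} also uses the flip probability. We make no claim of computational efficiency. The exact logarithmic factors, the effect of noise before quantization, and the identification error for superpolynomially many operators remain open.

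\end{document}
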